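# Unlinking Fails When Only One of Two Symmetric Polynomials Is Convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a standard Gaussian vector in $\mathbb R^n$. Two polynomials are unlinked if, in suitable orthonormal coordinates, they depend on disjoint sets of variables. Hong and Hu showed that symmetric quasi-convex polynomials $f,g$ are unlinked whenever $f(X)$ and $g(X)$ are independent. We prove that quasi-convexity cannot be dropped for one of the two polynomials, even if the other is convex. For some $n$, there are a symmetric convex form $f$ in four variables and a symmetric polynomial $g$ on $\mathbb R^n$ that are independent but not unlinked. In particular, the U-conjecture is false. The dimension $n$ and the degrees are not made explicit.

**Keywords.** U-conjecture; convex polynomial; beta-gamma algebra; Weyl algebra

**Mathematics Subject Classification (2020).** 60E15; 62H05; 62E10

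## 1. Introduction and main result

Let $X$ be a standard Gaussian vector in $\mathbb R^n$. Polynomials $f$ and $g$ on $\mathbb R^n$ are called *unlinked* if there is a subspace $E$ such that $f$ is invariant under translations along $E^\perp$ and $g$ is invariant under translations along $E$. In that case $f(X)$ and $g(X)$ are independent. The U-conjecture of Kagan, Linnik and Rao [8] asserts the converse. A function is *symmetric* if it is even.

The case $n=2$ and several special cases are treated in [8]. Bhandari and DasGupta [2] considered two symmetric convex functions, under a correlation hypothesis that now follows from Royen's theorem [12]. Bhandari and Basu [1] treated two nonnegative convex polynomials, one of which vanishes at the origin. Hargé [4] treated two convex square-integrable functions, one of which is analytic and minimal at the origin. Malicet, Nourdin, Peccati and Poly [10] proved the conjecture for a class of polynomials defined through the Ornstein–Uhlenbeck operator.

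Hong and Hu [6] obtained unlinking for two symmetric quasi-convex polynomials. More recently, Nakamura and Tsuji [11] showed that equality in the Gaussian correlation inequality forces two centered convex sets to split along orthogonal subspaces.

Each of these convexity results restricts both functions. It is natural to ask whether one restriction is enough, particularly since it is enough for suitable convex forms (Remark 2.11). We show that in general it is not.

**Theorem 1.1.** *There exist an integer $n>4$, a convex form $f$ of even degree on $\mathbb R^4$ that is positive away from the origin, and a symmetric polynomial $g$ on $\mathbb R^n$, such that $f(X_1,\dots,X_4)$ and $g(X)$ are independent but $f$ and $g$ are not unlinked.*

Thus the theorem of Hong and Hu becomes false when quasi-convexity is removed from one polynomial, even if both remain symmetric and the other is a convex form.

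The proof has two parts. We choose $f$ so that all its real critical directions on the sphere lie in the plane $x_1=x_2=0$. This gives a differential operator $P$ in $(x_1,x_2)$ whose leading term is a positive definite form, and whose range is orthogonal to every function of $f(X)$ (Theorem 2.10). For any such $P$ we construct a random polynomial $G(x_1,x_2)$ whose characteristic function is constant in $(x_1,x_2)$ modulo the range of $P$ (Theorem 2.8). The main difficulty is to make the coefficients of $G$ polynomials in further Gaussian variables, up to an independent factor.

We use the classical beta-gamma algebra and standard facts about filtered modules over the Weyl algebra [3]. The vector $\xi$ in Lemma 2.5 is a multidimensional version of Long's Laurent polynomial with vanishing moments [9].

## 2. Proof of Theorem 1.1

We use the following conventions.

- $\Gamma_a$ is a gamma variable of shape $a\in\frac12\mathbb N$ and scale $1$, and $(a)_l=a(a+1)\cdots(a+l-1)$.
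- $\beta_k$ is the law on $[-1,1]$ with density proportional to $(1-y^2)^{k-1}$. A *control* is a variable with reference law $\beta_{1/2}$.
- A random vector has *weight* $H$ if its law is $H$ times its reference law. In formulas that display a weight, expectation is taken under the reference law.
- Newly introduced random variables are independent of all earlier ones.
- $\mathcal T$ is the space of smooth functions on $\mathbb R^2$ all of whose derivatives have polynomial growth.

### 2.1. Attainable laws

**Definition 2.1.** A random vector is *attainable* if it has the law of $(R_1/R,\dots,R_k/R)$, where $R,R_1,\dots,R_k$ are symmetric polynomials in a standard Gaussian vector, $R>0$ almost surely, and $R$ is independent of $(R_1/R,\dots,R_k/R)$.

Gamma variables are attainable. Attainability is preserved by independent concatenation and by polynomial maps. Moreover,

$$\text{if }(S,S\omega)\text{ is attainable and }S>0\text{ is independent of }\omega,\text{ then }\omega\text{ is attainable.}\tag{2.1}$$

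Indeed, one takes $RS$ as the new denominator. Hence beta and Dirichlet variables with parameters in $\frac12\mathbb N$ are attainable.

We use the following operations.

*Lifting and normalizing.* Suppose $U$ has a polynomial weight of degree at most $n$ relative to $\beta_k$. Its lift is the pair $\Gamma_{2k+n}\cdot(\frac{1+U}2,\frac{1-U}2)$. The law of the lift is a signed combination of the laws of $(\Gamma_{k+i},\Gamma_{k+n-i})$, $0\le i\le n$. Conversely, let $(V,V')$ have such a law. Then $V+V'$ is independent of $U=(V-V')/(V+V')$, and its law does not depend on the coefficients. Passing to this ratio is called normalizing.

A pair has *shape* $(a,b)$ and *bias* $\kappa$ if it is distributed as $(\Gamma_{a+1},\Gamma_b)$ with probability $\kappa$ and as $(\Gamma_a,\Gamma_{b+1})$ otherwise. Such pairs can also be normalized. For $n=1$, the weight $1+\eta U$ corresponds to shape $(k,k)$ and bias $(1+\eta)/2$.

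*Padding.* Adding gamma variables increases the shape and preserves the bias.

*Splitting.* A coordinate of shape $k$ is cut into two parts by a $\mathrm{Beta}(j,k-j)$ variable. The parts have shapes $j$ and $k-j$. If the coordinate carried the extra unit of shape, this unit goes to the first part with probability $j/k$.

*Folding.* Suppose $U=\cos\psi$ has weight $h$ relative to $\beta_{k+1/2}$, with $k$ an integer. Then $\psi$ has density proportional to $\sin^{2k}\psi\,h(\cos\psi)$. The Chebyshev polynomial $T_M(U)=\cos M\psi$ is a control, whose weight is obtained by keeping the Fourier frequencies divisible by $M$.

A *procedure* is a composition of these operations and polynomial maps, possibly involving new attainable variables. Procedures act linearly on weights, so they may be applied to some coordinates of a dependent vector. By (2.1) they preserve attainability of the whole vector.

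**Lemma 2.2.** *Let $c_1,\dots,c_r\in\mathbb Q$ and let $e_1,\dots,e_r\ge1$ be integers. There are arbitrarily large integers $N$ such that, for each $i$, some procedure turns a control of weight $1+\eta Y$ into a control of weight $1+c_iN^{-e_i}\eta Y$, for every $\eta\in[-1,1]$.*

**Proof.** Let $k$ be even. Lift the control and pad it to shape $(k,k)$. Split both coordinates into parts of shapes $j$ and $k-j$, and exchange the second parts. This multiplies $\eta$ by $(2j-k)/k$.

Next pad to shape $(k+\frac12,k+\frac12)$, normalize, and fold with $M=2k+1$. The Fourier expansion of $\sin^{2k}\psi$ shows that this divides $\eta$ by $b=\binom{2k}k$.

Take any integer $b_0>\max|c_i|$. Choose $k$ so that every $c_ib_0^{-e_i}$ has the form $(2j-k)/k$, and put $N=b_0b$. Apply the procedure once with this $j$, and $e_i-1$ times without the exchange. ∎

Call an integer $A$ *$J$-good* if $A+j-1=\pi_ja_j$ for $1\le j\le J$, where the $\pi_j$ are distinct odd primes, the $a_j\ge2$ are integers, and the intervals $[a_j,a_j+2\pi_j-1]$ are disjoint and contained in $[1,A]$. By the Chinese remainder theorem, every residue class modulo a power of $2$ contains arbitrarily large $J$-good integers.

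**Lemma 2.3.** *Let $A$ be $J$-good and let $1\le a<A$ be an integer. Some procedure turns $J$ controls of weight $1+\sum_j\eta_jY_j$ into a $\mathrm{Beta}(a,A-a)$ variable of weight $1+\sum_j\eta_jh_j$. Here $h_j$ is a rational polynomial of exact degree $j$ and mean zero.*

**Proof.** Put $\lambda_j=A+j-1$. Lift $Y_j$ and pad to shape $(\pi_j,\pi_j)$. Split off a part of shape $\pi_j-2$ from the first coordinate and add it to the second. After padding, we have shape $(a_j,2\pi_j-2)$ and bias $(1+\eta_j)/\pi_j$.

Multiply the ratio $V/(V+V')$ by a $\mathrm{Beta}(\lambda_j,1)$ variable. The result has $l$-th moment

$$\frac{(a_j)_l}{(a_j+2\pi_j-1)_l}\Big(1+\frac{(1+\eta_j)l}{\lambda_j}\Big)\frac{\lambda_j}{\lambda_j+l}
=\frac{(a_j)_l}{(a_j+2\pi_j-1)_l}\Big(1+\frac{\eta_jl}{\lambda_j+l}\Big).$$

Multiply these $J$ variables together, and multiply by a $\mathrm{Beta}(u,v-u)$ variable for each gap $[u,v]$ that the intervals leave in $[1,A]$. The product $B$ has moments

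$$\frac{(1)_l}{(A)_l}\Big(1+\sum_j\frac{\eta_jl}{\lambda_j+l}\Big).$$

The weight $B^k$ multiplies the $l$-th moment of $\mathrm{Beta}(1,A-1)$ by $(1+l)_k/(A+l)_k$. Partial fractions therefore prove the case $a=1$.

For $a>1$, take $B'=B+(1-B)\,\mathrm{Beta}(a-1,A-a)$. Under the reference law, $E[B^k\mid B']$ is a positive rational multiple of $B'^k$, which gives the assertion. ∎

**Proposition 2.4.** *Let $\omega$ be a finite list of variables that are independent under the reference law. Suppose each has reference law either $\beta_k$, or $\mathrm{Beta}(a,A-a)$ with $a$ an integer and $A$ $J$-good. The parameters may depend on the variable.*

*Let $H(\varepsilon,\omega)$ be a rational polynomial of degree at most $1$ in each variable of the first kind and at most $J$ in each variable of the second kind. Suppose $H(0,\cdot)=1$ and $EH(\varepsilon,\omega)=1$ for all $\varepsilon$. Then, for arbitrarily large integers $N$, the law with weight $H(1/N,\cdot)$ is attainable.*

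**Proof.** By padding and Lemma 2.3, it suffices to treat $n$ controls and

$$H=1+\sum_{(I,e)}c_{I,e}\,\varepsilon^e\prod_{i\in I}Y_i,\qquad \emptyset\ne I\subset\{1,\dots,n\},\quad e\ge1 .$$

We may assume that every index occurs. Attach to each term $2^{|I|}$ *branches*, indexed by $\sigma\in\{\pm1\}^I$. Let $T$ be the total number of branches.

*Step 1: one control for each branch.* The vector $\Gamma_{T/2+1}\cdot\mathrm{Dir}(\frac12,\dots,\frac12)$ consists of independent $\Gamma_{1/2}$ variables, except that one uniformly chosen coordinate has shape $3/2$. Pair each coordinate with a new $\Gamma_{1/2}$.

The product of the $T$ sums has the same law for every choice of the special coordinate, so it is independent of the $T$ normalized variables. By (2.1), controls with weight $1+T^{-1}\sum_bY_b$ are attainable.

By Lemma 2.2, for arbitrarily large $N=1/\varepsilon$ we can replace this weight by

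$$1+\sum_b\eta_bY_b,\qquad \eta_b=c'_{I,e}\,\varepsilon^e\prod_{i\in I}\sigma_i .$$

The rational numbers $c'_{I,e}$, which will not depend on $N$, are chosen at the end.

*Step 2: from one control to $r=|I|$ variables.* Fix an $r$-good $A>2r$ for each $r$. By Lemma 2.3, the control of a branch yields a $\mathrm{Beta}(r,A-r)$ variable $B$ whose weight term is $\eta_bh_r(B)$. Splitting $B$ and $1-B$ by Dirichlet vectors, we obtain

$$\Big(S_0,\ S_1\tfrac{1\pm U_1}2,\ \dots,\ S_r\tfrac{1\pm U_r}2\Big),\qquad B=\sum_{i=1}^rS_i\tfrac{1+U_i}2 .$$

Under the reference law, $(S_0,\dots,S_r)$ is $\mathrm{Dir}(A-2r,2,\dots,2)$ and the $U_i$ are independent uniform variables on $[-1,1]$.

Put $D=(A)_r$, $d_i=2D/(A+i-1)$ for $1\le i\le r$, and $d_0=D-\sum_{i\ge1}d_i\ge0$. Let $Z=\prod_{i=0}^rS_i^{d_i}$. Then

$$\frac{E[S_1\cdots S_rZ^l]}{EZ^l}=\frac{\prod_{i=1}^r(2+d_il)}{(A+Dl)_r}=\frac{2^r}{(A)_r}\qquad(l\ge0).$$

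Thus $E[S_1\cdots S_r\mid Z]$ is a nonzero rational constant.

Label the $U_i$ by the elements of $I$ and replace $U_i$ by $\sigma_iU_i$. Let $R$ be the product of the variables $Z$ over all branches. The vector consisting of $R$ and all the $RU_i^{b}$ is a polynomial image of an attainable vector. The joint weight of $R$ and the $U_i^b$ is

$$1+\sum_b\eta_b\,H_r\big(R;(\sigma_iU_i^b)_{i\in I}\big).\tag{2.2}$$

By exchangeability, $H_r$ is the same function for all branches with $|I|=r$. It has degree at most $r$ in the $U_i$. Hence its part that is odd in every $U_i$ is $\gamma_r\prod_iU_i$, where $\gamma_r$ is a nonzero rational number independent of $R$.

*Step 3: merging the branches.* Fix $i$. Lift each $U_i^b$ with degree bound $n$, add the resulting pairs, pad, and normalize. The output has reference law $\beta_{k+1/2}$ and a polynomial weight of degree at most some $n'$. The padding does not affect $n'$, so we may take an integer $k$ with $2k>n'$.

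This operation is symmetric and multilinear in the input weights. The inputs $(1,\dots,1)$ give an even polynomial. The inputs $(U,1,\dots,1)$ give an odd polynomial, which is nonzero because Laplace transforms of pairs multiply. Let $n''$ be its degree, and fold with $M_i=2k+n''$. Since $M_i$ is odd and $2M_i>2k+n'$, the resulting control $Y_i$ satisfies

$$(1,\dots,1)\mapsto1,\qquad (U,1,\dots,1)\mapsto g_iY_i,\qquad g_i\in\mathbb Q\setminus\{0\}.$$

Apply this operation for every $i$ to (2.2). By symmetry, the image of a term does not depend on the branch in which its variables sit. Summing over $\sigma$ therefore retains only the part that is odd in every variable. The joint weight of $(R,Y_1,\dots,Y_n)$ is

$$1+\sum_{(I,e)}2^{|I|}\gamma_{|I|}\,c'_{I,e}\,\varepsilon^e\prod_{i\in I}g_iY_i .$$

This equals $H$ for a suitable choice of the $c'_{I,e}$. In particular, $R$ is independent of $Y=(Y_1,\dots,Y_n)$.

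Finally, let $\Sigma_i$ be the sum used in the $i$-th normalization, and put $S=\prod_i(R\Sigma_i)^{M_i}$. Then $(S,SY)$ is attainable and $S$ is independent of $Y$. Now apply (2.1). ∎

### 2.2. Two auxiliary constructions

For $s\in\mathbb C^m$ write $s\cdot s=\sum s_i^2$ and $\mathcal E=\sum s_i\partial_{s_i}$.

**Lemma 2.5.** *Let $m\ge 2$ and $J\ge1$. There exist a positive integer $K$, a list $\omega$ as in Proposition 2.4, and rational polynomials $H_\gamma(\varepsilon,\omega)$, $|\gamma|\le J$, obeying its degree bounds, with $H_0(0,\cdot)=1$ and the following property.*

*There is a random vector $\theta\in\mathbb R^m$, polynomial in $\varepsilon$, $\omega$ and independent attainable variables, that has a density and satisfies*

$$E\big[H_\gamma e^{s\cdot\theta}\big]=\varepsilon^{|\gamma|}s^\gamma(1-s\cdot s)^{-K}\qquad(s\in i\mathbb R^m).$$

**Proof.** Choose a $4$-good $A>m+2$ with $A\equiv2\pmod{2^m}$. Put $\mu=A/2$ and $\sigma=s\cdot s$.

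By the Hurwitz–Radon theorem there are real matrices $O_1,\dots,O_m$ of size $A-2$ such that $\sum a_iO_i$ is orthogonal for every unit vector $a$. For independent standard Gaussian vectors $z,z'$, put $v_i=2z^TO_iz'/(|z|^2+|z'|^2)$. The vector $v$ is attainable, and each unit linear combination of its coordinates has law $\beta_{\mu-1}$. So $v$ is distributed as the projection to $\mathbb R^m$ of the uniform law on $S^{A-2}$.

Let $c\sim\mathrm{Beta}(A-1,1)$ and $u=cv$. Then $u$ is the projection of the uniform law on $S^A$. Under the probability weight $w(c)=\mathrm{const}\cdot(1-c^2)^2$, it is the projection of the uniform law on $S^{A+4}$.

Take $Y\sim\beta_{\mu+1/2}$ and put

$$\xi=(Y(1+u_1),u_2,\dots,u_m),\qquad D=1-2Ys_1+s_1^2-\sigma .$$

Since $\Gamma_A(1\pm u_1)/2$ are independent $\Gamma_\mu$ variables, we have $E\exp(\Gamma_A(b+a\cdot u))=((1-b)^2-a\cdot a)^{-\mu}$ for small $a,b$. Writing $[\,\cdot\,]_n$ for the part of degree $n$ in $s$, we obtain

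$$\phi_n:=\frac{E[(s\cdot\xi)^n\mid Y]}{n!}=\frac{[D^{-\mu}]_n}{(A)_n},\qquad
\psi_n:=\frac{E[w(c)(s\cdot\xi)^n\mid Y]}{n!}=\frac{[D^{-\mu-2}]_n}{(A+4)_n}.$$

Let $\mathcal L=(1-Y^2)\partial_Y^2-(A+1)Y\partial_Y$. With $a=Ys_1$ and $b=s_1^2-\sigma$, differentiation gives

$$\big(\mathcal E(\mathcal E+A)+\mathcal L\big)D^{-\mu}
=A(A+2)\,\frac{(b-a)^2+s_1^2-a^2-bD}{D^{\mu+2}}=A(A+2)\,\sigma D^{-\mu-2}.$$

The operator $\mathcal L$ is symmetric for $\beta_{\mu+1/2}$, and $\mathcal LY^\nu=-\nu(\nu+A)Y^\nu$ for $\nu=0,1$. Hence, for $\nu=0,1$ and $n\ge2$,

$$E[Y^\nu\phi_n]=\frac{A+n+1-\nu}{(A+1)(A+3)(n-\nu)}\;\sigma\,E[Y^\nu\psi_{n-2}].\tag{2.3}$$

Let $r\sim\mathrm{Beta}(1,A-1)$. By partial fractions, there are rational quadratic polynomials $k_\nu$ such that

$$\frac{E[k_\nu(r)r^j]}{Er^j}=\frac{(j+1+\nu)(A+j+3-\nu)}{(A+1)(A+3)(A+j)(A+j+1)}\qquad(j\ge0).$$

Thus $E[k_\nu(r)r^{n-2}]$ equals $Er^n$ times the fraction in (2.3). All terms of degree at least two cancel, and we get

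$$E\big[Y^\nu\big(1-\sigma k_\nu(r)w(c)\big)e^{rs\cdot\xi}\big]=
\begin{cases}1,&\nu=0,\\ s_1/(A(A+2)),&\nu=1.\end{cases}\tag{2.4}$$

It remains to produce the factor $\sigma$ by a weight. Let $\xi'=\Gamma_{A+1}c'v'$, where $(c',v')$ is a copy of $(c,v)$, and put $\ell=Ac'-A+1$. Comparing coefficients, and using $E[\ell\,c'^n]/Ec'^n=n/(A+n)$, gives

$$Ee^{s\cdot\xi'}=(1-\sigma)^{-\mu-1},\qquad E[\ell\,e^{s\cdot\xi'}]=\sigma(1-\sigma)^{-\mu-1}.$$

These identities extend analytically to $s\in i\mathbb R^m$.

Consider the block $\xi'+\varepsilon r\xi$. By (2.4), its transforms under the two weights

$$1-\varepsilon^2k_0w\ell\qquad\text{and}\qquad A(A+2)\,Y(1-\varepsilon^2k_1w\ell)$$

are $(1-\sigma)^{-\mu-1}$ and $\varepsilon s_1(1-\sigma)^{-\mu-1}$, respectively.

Take $J$ independent blocks for each of the $m$ coordinate directions, and let $\theta$ be their sum. Let $H_\gamma$ be the product of the block weights, with the second weight used in $\gamma_i$ of the blocks for direction $i$. Then $K=mJ(\mu+1)$ works. The vector $\theta$ has a density because $\xi'$ does. ∎

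The next lemma replaces certain high-order derivatives by weights in controls. Write $\mathcal D=\rho\,\partial_W$ for functions of $(\rho,W)$.

**Lemma 2.6.** *Let $J\ge1$. There are a finite list $Y$ of controls and multi-affine polynomials $a_*(Y)$ and $a_{j,i}(Y)$ with the following properties. The coefficients of $a_*$ lie in $\mathbb Q[\varepsilon]$, $Ea_*=1$, and $a_*=1$ at $\varepsilon=0$. The coefficients of $a_{j,i}$ lie in $\mathbb Q[\varepsilon,\varepsilon^{-1}]$.*

*For every large integer $N=1/\varepsilon$, there are variables $\rho>0$ and $W$, polynomial in $Y$ and independent gamma variables, such that*

$$E\big[a_*\,\mathcal D(\rho\partial_\rho)^j\mathcal D^2\psi\big]=\sum_{i=0}^2E\big[a_{j,i}\,\mathcal D^i\psi\big]\qquad(0\le j\le J,\ \psi\in\mathcal T).$$

**Proof.** Put $L=J+2$ and $B=(J+4)L$. Let $y_0,y_1,y_2$ have as reference law three independent copies of $\Gamma_N/N$. Set

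$$\Lambda_i=1+y_i,\qquad \rho=y_0,\qquad W=y_0\Lambda_0^L(\Lambda_1^L-\Lambda_2^L).$$

Let $\mathcal S$ be the span of the monomials $y_1y^\alpha$ and $y_2y^\alpha$ with $\alpha\in\{0,\dots,B+1\}^3$. We first prove the identity with weights in $\mathcal S$, and then pass to controls.

*The weight $a_*$.* For $\iota=0,1$, let $Z_k=E(1+\Gamma_{N+\iota}/N)^k\in\mathbb Q[\varepsilon]$. Integration by parts gives

$$Z_{k+1}-(2+\iota\varepsilon)Z_k=k\varepsilon(Z_k-Z_{k-1}).$$

Since $Z_0=1$ and $Z_k(0)=2^k$, consecutive $Z_k$ are coprime. Choose $u,v\in\mathbb Q[\varepsilon]$ with $uZ_B+vZ_{B+1}=1$ and $u(0)=0$. Put $h_\iota(y)=(1+y)^B(u+v(1+y))$.

Then $E[y^\iota h_\iota(y)]=1$, and $h_\iota=((1+y)/2)^{B+1}$ at $\varepsilon=0$. Define

$$a_*=\tfrac12h_0(y_0)\big[y_1h_1(y_1)h_0(y_2)+y_2h_0(y_1)h_1(y_2)\big]\in\mathcal S .$$

*Integration by parts.* The adjoint of $D_i=y_i\partial_{y_i}$ is $D_i^*=N(y_i-1)-D_i$. On functions of $(\rho,W)$,

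$$D_1=Ly_1\Lambda_0^L\Lambda_1^{L-1}\mathcal D,\qquad D_2=-Ly_2\Lambda_0^L\Lambda_2^{L-1}\mathcal D,\tag{2.5}$$

$$\rho\partial_\rho=D_0-\Big(\frac1L+\frac{y_0}{\Lambda_0}\Big)\sum_{i=1}^2\sum_{k=0}^{L-1}\Lambda_i^{-k}D_i.\tag{2.6}$$

Use (2.5) to move the first $\mathcal D$ onto $a_*$, applying $D_1^*$ to the first summand and $D_2^*$ to the second. The resulting polynomial is antisymmetric in $y_1,y_2$ and divisible by $(\Lambda_0\Lambda_1\Lambda_2)^{B-L}$. Its degree is at most $B+1-L$ in $y_0$, and at most $B+1$ in each of $y_1,y_2$.

Now apply the adjoint of (2.6) $j$ times. Each application preserves antisymmetry and raises each degree by at most one. It removes at most one factor $\Lambda_0$, and at most $L$ factors of each of $\Lambda_1,\Lambda_2$.

The left side of the desired identity thus equals $E[a\,\mathcal D^2\psi]$ for a polynomial $a$. This polynomial is divisible by $\Lambda_0^{2L}$ and lies in the ideal $(y_1,y_2)$. Its degree is at most $B+1$ in $y_0$, and at most $B+1+J$ in each of $y_1,y_2$.

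Divide in $y_1$ to write $a=y_1^2\Lambda_1^{L-1}b+a'$ with $\deg_{y_1}a'\le L$. By (2.5),

$$E[a\,\mathcal D\chi]=E[a'\,\mathcal D\chi]+L^{-1}E\big[D_1^*(y_1b\Lambda_0^{-L})\,\chi\big].$$

Both new weights have degree at most $B+1$ in $y_1$, and their other degrees have not increased. Both lie in $(y_1,y_2)$ and are divisible by $\Lambda_0^L$. The same division in $y_2$, using the remaining $\mathcal D$, gives weights $a_{j,i}\in\mathcal S$.

*Passage to controls.* Lift $3(B+1)+1$ controls to pairs. Build each $Ny_i$ from the first coordinates of $B+1$ of these pairs. Add the two coordinates of the last pair to $Ny_1$ and $Ny_2$, respectively. Pad so that each $Ny_i$ has shape $N$ before the extra units are counted.

For a sign vector $\sigma$, the weight $\prod_k(1+\sigma_kY_k)$ produces the weight $y^\alpha/Ey^\alpha$. Here $\alpha=\alpha(\sigma)$ ranges over exactly the exponents occurring in $\mathcal S$. So replace $y^\alpha$ by $Ey^\alpha$ times the average of these products over all $\sigma$ with $\alpha(\sigma)=\alpha$.

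The number $Ey^\alpha$ is a polynomial in $\varepsilon$ with constant term $1$. At $\varepsilon=0$, the coefficients of $a_*$ are the probabilities of $\alpha(\sigma)$ for uniform signs. Hence $a_*$ is replaced by a polynomial equal to $1$ at $\varepsilon=0$. ∎

### 2.3. A random polynomial adapted to a differential operator

**Definition 2.7.** A differential operator on $\mathbb R^2$ is *admissible* if it has rational polynomial coefficients and is a finite sum $P=p+\sum_wP_w$ of the following form. The term $p$ is multiplication by a positive definite form of degree $2d$, where $d\ge2$ is even. The indices $w$ are even and satisfy $w\le2d-2$. Each $P_w$ is a combination of the $x^\alpha\partial^\beta$ with $|\alpha|-|\beta|=w$.

**Theorem 2.8.** *Let $P$ be admissible. There is a symmetric random polynomial $G$ on $\mathbb R^2$, of degree at most $d$ and almost surely nonconstant, whose coefficient vector is attainable and which satisfies*

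$$Ee^{tG(x)}=M(t)+(Pk_t)(x)\qquad(t\in i\mathbb R,\ x\in\mathbb R^2)$$

*for some $M(t)\in\mathbb C$ and $k_t\in\mathcal T$.*

**Proof.** *Step 1: a sum of squares.* There are rational polynomials $q_1,\dots,q_m$ that span the symmetric polynomials of degree at most $d$ and satisfy $\sum q_i^2=1+p$.

To see this, choose small $\kappa,\kappa'>0$ such that $p-\kappa|x|^{2d}\ge0$ and $1+\kappa u^d-\kappa'\sum_{j=0}^{d/2}u^{2j}\ge0$ for all real $u$. Nonnegative binary forms and nonnegative univariate polynomials are sums of squares. Substituting $u=|x|^2$ shows that $1+p$ has a positive definite Gram matrix in the monomials of even degree at most $d$. This matrix can be chosen rational. Diagonalize it over $\mathbb Q$ and write each positive rational as a sum of four squares.

Consequently, every rational symmetric polynomial of degree at most $jd$ is a rational form of degree $j$ in $q=(q_1,\dots,q_m)$.

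*Step 2: reduction modulo $P$.* Let $K$ be a positive integer, to be fixed later. Put

$$Q=1-t^2(1+p),\qquad \Phi_\gamma(s)=s^\gamma(1-s\cdot s)^{-K}.$$

Note that $Q\ge1$ for $t\in i\mathbb R$, and $Q=1-s\cdot s$ at $s=tq(x)$.

Call $t^jr(x)Q^{-K-i}$ a *term of deficit $e$ and order $i$* if $r$ is symmetric and $\deg r\le jd-e$. Each derivative in $x$ raises the deficit by one. Thus $P_w$ maps such a term to a sum of terms of deficit $e-w$ and order at least $i$.

Write $u_\eta(x)=u(\eta x)$. We have

$$(pu)_\eta=\eta^{2d}P(u_\eta)-\sum_w\eta^{2d-w}(P_wu)_\eta.\tag{2.7}$$

Apply this to $u=u^0:=2dKt^2Q^{-K-1}$. The sum on the right consists of terms of deficit $2$.

Whenever a term has order $i\ge1$ and deficit $e<3d$, multiply it by $1=Q+t^2+t^2p$. The first resulting term has smaller order. The second has deficit $e+2d$. By (2.7), the third is a function in the range of $P$ plus terms of deficit $e+2$.

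This process terminates after a number of steps bounded independently of $K$. Each remaining term has order zero or deficit $3d$.

A term of order zero is a combination of the $\Phi_\gamma(tq)$. A term of deficit $3d$ is $t^3$ times a combination of the $(\mathcal E^j\Phi_\gamma)(tq)$, because

$$(\mathcal E-|\gamma|+2k)\big[s^\gamma(1-s\cdot s)^{-k}\big]=2k\,s^\gamma(1-s\cdot s)^{-k-1}.$$

We conclude that, for some $J$ independent of $K$,

$$(pu^0)_\eta=\eta\Big\{P(v_\eta)+\sum_{|\gamma|\le J}\Big(b_\gamma\Phi_\gamma+t^3\sum_{j\le J}b_{\gamma,j}\,\mathcal E^j\Phi_\gamma\Big)\big(tq(\eta x)\big)\Big\}.\tag{2.8}$$

Here $b_\gamma,b_{\gamma,j}\in\mathbb Q[\eta]$ have degree at most $J$. The function $v$ is a $\mathbb Q[\eta]$-combination of terms, and it vanishes at $t=0$.

Now fix $K$ and $\theta$ by Lemma 2.5, applied with $m$ and $J+2$. Let $\tau\sim\mathrm{Beta}(1,A'-1)$, where $A'$ is $(J+1)$-good, and put $\eta=\delta\tau$ with $\delta>0$. Since $x\cdot\nabla Q^{-K}=pu^0$, integration by parts in $\tau$ gives

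$$E\,\Phi_0(tq(\eta x))=(1-t^2)^{-K}+E\Big[\frac{1-\tau}{(A'-1)\tau}\,(pu^0)_\eta\Big].\tag{2.9}$$

When (2.8) is substituted here, the factor $\eta/\tau$ becomes $\delta$.

*Step 3: removing the derivatives $\mathcal E^j$.* Take $Y,\rho,W$ from Lemma 2.6. In (2.8) and (2.9), replace $t$ by $t\rho$, multiply by $a_*e^{tW}$, and take expectations. Write $s=t\rho\,q(\eta x)$ and $\psi(\rho,W)=e^{tW}\Phi_\gamma(s)$. Then $\mathcal D\psi=t\rho\psi$, and

$$(t\rho)^3e^{tW}(\mathcal E^j\Phi_\gamma)(s)=\mathcal D(\rho\partial_\rho-2)^j\mathcal D^2\psi .$$

Lemma 2.6 converts the expectation of this expression into weighted expectations of $(t\rho)^i\psi$ with $i\le2$. The constant $1$ is a rational linear combination of the $q_i$, so $t\rho$ is a rational linear form in $s$. We obtain

$$E\Big[e^{tW}\Big(a_*\Phi_0(s)-\delta\sum_{|\gamma|\le J+2}c_\gamma\Phi_\gamma(s)\Big)\Big]=M(t)+Pk_t.\tag{2.10}$$

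Here $M(t)=E[a_*e^{tW}(1-t^2\rho^2)^{-K}]$, $k_t\in\mathcal T$, and $k_0=0$. Each $c_\gamma$ is a rational polynomial in $\delta,\varepsilon^{\pm1},\tau,Y$. It is multi-affine in $Y$ and has degree at most $J+1$ in $\tau$.

*Step 4: the law of $G$.* Put $\delta=\varepsilon^C$, and define

$$H=a_*H_0-\delta\sum_{|\gamma|\le J+2}\varepsilon^{-|\gamma|}c_\gamma H_\gamma,\qquad G(x)=\rho\,\theta\cdot q(\delta\tau x)+W .$$

For a large fixed integer $C$, the weight $H$ is polynomial in $\varepsilon$ and equals $1$ at $\varepsilon=0$. By Lemma 2.5, the left side of (2.10) is $E[He^{tG(x)}]$. Taking $t=0$ gives $EH=1$ for all large $N$, and hence for all $\varepsilon$.

By Proposition 2.4, we can choose a large $N$ for which $(\omega,Y,\tau)$ with weight $H$ is attainable. Under this law the coefficient vector of $G$ is attainable, and (2.10) is the required identity. The vector $\theta$ still has a density and $\rho\tau>0$, so $G$ is almost surely nonconstant. ∎

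### 2.4. The convex form

Write $w=(x,z)\in\mathbb R^2\times\mathbb R^2$. A nonzero $w\in\mathbb C^4$ is *critical* for a form $f$ if $\nabla f(w)\wedge w=0$.

**Lemma 2.9.** *There are a rational convex form $f$ on $\mathbb R^4$, of even degree $\ell>2$ and positive away from the origin, and four critical vectors $o_1,\dots,o_4\in\{0\}\times\mathbb R^2$ in distinct directions, with the following properties.*

*(a) Every critical $w\in\mathbb C^4$ with $\operatorname{Im}(w_1\overline{w_2})=0$ is a multiple of some $o_k$.*

*(b) Define $s_k$ by $o_k+s_k\nabla f(o_k)=0$, and put $\Psi_k=|w|^2/2+s_kf$. Then the Hessian of $\Psi_k$ at $o_k$ is invertible, and so is its $z$-block.*

**Proof.** Fix four distinct rational directions $o_k$ in $\{0\}\times\mathbb R^2$. The space $\mathbb RP^3$ has a Morse function with exactly four critical points, and a diffeomorphism moves these points to the $o_k$.

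Approximate the corresponding function on $S^3$ in $C^2$ by even polynomials. Correct the approximations slightly so that the $o_k$ remain critical, and homogenize. For some even $\ell\ge12$, this gives the following. In the space $\mathcal H$ of real forms of degree $\ell$ having the $o_k$ as critical vectors, there is a nonempty open set of forms that are Morse on $S^3$ and have no other real critical direction.

A generic form in $\mathcal H$ also has nonzero second derivative at each $o_k$ along the great circle $x=0$.

The set $\{\operatorname{Im}(w_1\overline{w_2})=0\}\subset\mathbb CP^3$ has real dimension $5$. Forms of degree at least $11$ realize arbitrary first jets at six distinct points. Apply this to $o_1,\dots,o_4,w,\overline w$ for a nonreal direction $w$. It follows that being critical at $w$ imposes six independent real linear conditions on $\mathcal H$. Hence the forms having a nonreal critical direction in the above set constitute a semialgebraic subset of positive codimension.

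Choose a rational $h\in\mathcal H$ in the open set and outside these exceptional sets. Put $f=|w|^\ell+\kappa h$ with a small rational $\kappa>0$. Then $f$ is convex and positive away from the origin. It has the same critical vectors as $h$, which proves (a).

The Hessian of $\Psi_k$ has $o_k$ as an eigenvector with eigenvalue $2-\ell$. On $o_k^\perp$ it is a nonzero multiple of the spherical Hessian of $h$. This proves (b). ∎

**Theorem 2.10.** *For the form $f$ of Lemma 2.9, there is an admissible operator $P$ such that*

$$E\big[\varphi(f(X_1,\dots,X_4))\,(Pk)(X_1,X_2)\big]=0\qquad(\varphi\in C_c^\infty(\mathbb R),\ k\in\mathcal T).$$

**Proof.** Let $\mathcal W$ be the complex Weyl algebra in $w$, filtered by total degree in $w$ and $\partial$. Let $\mathcal W_x$ be its subalgebra in $x$. Write $f_i=\partial_if$. The operators

$$V_{ij}=f_j(\partial_i+w_i)-f_i(\partial_j+w_j)$$

annihilate $\varphi(f)e^{-|w|^2/2}$. Consider the filtered left $\mathcal W_x$-module

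$$\mathcal M=\mathcal W\Big/\Big(\partial_{z_1}\mathcal W+\partial_{z_2}\mathcal W+\sum_{i,j}\mathcal WV_{ij}\Big).$$

An element of $\mathcal W_x$ with class zero in $\mathcal M$ annihilates $\int\varphi(f)e^{-|w|^2/2}dz$. It suffices to find such an element whose transpose is admissible.

Let $\xi$ denote the symbol of $\partial_x$. As a $\mathbb C[x,\xi]$-module, $\operatorname{gr}\mathcal M$ is a quotient of

$$\mathcal R=\mathbb C[x,z,\xi]\big/\big(\text{components of }\nabla f(w)\wedge(w+(\xi,0))\big).$$

Put $\mathcal V=\operatorname{Proj}\mathcal R$. By Lemma 2.9(a), the common zeros of $x$ and $\xi$ on $\mathcal V$ are the four points $o_k$.

*Step 1: the local structure at $o_k$.* Write $\Psi=\Psi_k$. By (b), near $o_k$ the equation $\nabla_z\Psi=0$ has a unique analytic solution $z(x)$. Put $F(x)=\Psi(x,z(x))$. Then $\nabla F(0)=0$, and $F''(0)$ is invertible by (b).

Near $o_k$, the defining equations of $\mathcal R$ say that $w+(\xi,0)+s\nabla f(w)=0$, where $s$ is homogeneous of degree $2-\ell\neq0$. Normalizing $s=s_k$ shows that $\mathcal V$ is smooth at $o_k$, with local parametrization

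$$x\mapsto\big(x,z(x),-\nabla F(x)\big).$$

*Step 2: a vanishing property.* Suppose that $A\in\mathcal W$ has degree at most $j$ and has the same class as some $B\in\mathcal W_x$. We claim that the image in $\mathcal R_j$ of the degree-$j$ symbol of $A$ vanishes to order at least $j$ at each $o_k$.

Make the substitution $w\mapsto\hbar^{-1/2}w$, $\partial\mapsto\hbar^{1/2}\partial$, where $\hbar=i/\lambda$ and $\lambda\to+\infty$. The transformed $V_{ij}$ annihilate $e^{-\Psi/\hbar}$. Let $\chi(z)$ be a cutoff equal to $1$ near $z(0)$ and supported in a small neighborhood of it. For $x$ near $0$, integration by parts and nonstationary phase give

$$\int\chi\,(A^\hbar-B^\hbar)e^{-\Psi/\hbar}\,dz=O(\lambda^{-\infty}).$$

By stationary phase with parameters [7, Section 7.7], there is an expansion

$$\int\chi e^{-\Psi/\hbar}dz\sim\hbar\,e^{-F(x)/\hbar}\sum_{i\ge0}\hbar^ia_i(x),\qquad a_0(0)\ne0,$$

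which may be differentiated in $x$.

Remove the common factor $\hbar e^{-F/\hbar}$. The coefficient of $\hbar^{-j/2}$ in the integral involving $A$ is then $a_0(x)$ times the symbol of $A$ at $(x,z(x),-\nabla F(x))$.

The integral involving $B$ is obtained from the displayed series by repeatedly applying $\hbar^{-1/2}x_i$ and $-\hbar^{-1/2}\partial_iF+\hbar^{1/2}\partial_i$. Since $\nabla F(0)=0$, induction shows that its coefficient of $\hbar^{-l/2}$ is $O(|x|^l)$ for every $l\ge0$. Taking $l=j$ proves the claim.

*Step 3: finite generation.* Blow up the four smooth points $o_k$. The linear forms $x,\xi$ generate the maximal ideals at these points, so they define a morphism $\pi:\widetilde{\mathcal V}\to\mathbb P^3$.

Elements of $\mathcal R_j$ that vanish to order $j$ at all the $o_k$ give sections of $\pi^*\mathcal O(j)$. This map is injective for large $j$. By coherence of proper direct images and Serre's finiteness theorem [5], the module $\bigoplus_{j\ge0}H^0(\widetilde{\mathcal V},\pi^*\mathcal O(j))$ is finitely generated over $\mathbb C[x,\xi]$.

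Give $\mathcal M'=\mathcal W_x\cdot1$ the filtration induced from $\mathcal M$. By Step 2, $\operatorname{gr}\mathcal M'$ is finitely generated. Lifting generators gives a constant $C$ such that

$$\mathcal M'\cap\mathcal M_j\subset(\mathcal W_x)_{j+C}\cdot1\qquad\text{for all }j.\tag{2.11}$$

*Step 4: the operator.* The image of $\pi$ contains no point $[x_0:0]$ with $x_0\in\mathbb R^2\setminus\{0\}$. Away from the exceptional divisors, this follows from Lemma 2.9(a). On those divisors, the image consists of points $[v:-F''(0)v]$, and $F''(0)$ is invertible.

The kernel of $\mathbb C[x,\xi]\to\mathcal R$ has rational homogeneous generators. By the preceding paragraph, they have no common zero $(x_0,0)$ with $x_0$ real and nonzero. A sum of suitable even powers of these generators is a rational form $c(x,\xi)$, of degree $D$ divisible by $4$, such that $c=0$ in $\mathcal R$ and $c(x,0)$ is positive definite.

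Let $\hat c\in\mathcal W_x$ be a rational operator with symbol $c$. Then $\hat c\,\mathcal M_j\subset\mathcal M_{j+D-1}$, and so $\hat c^{\,r}\cdot1\in\mathcal M_{r(D-1)}$. For $r>C$, (2.11) gives an operator $B\in\mathcal W_x$ of degree less than $rD$ such that $\hat c^{\,r}-B$ has class zero.

The relations defining $\mathcal M$ are rational, so $B$ can be chosen rational. They are also stable under $(w,\partial)\mapsto(-w,-\partial)$, so we may take the even part of $\hat c^{\,r}-B$. Let $P$ be the transpose of this even part.

Then $P$ is the sum of $p=c(x,0)^r$ and terms $x^\alpha\partial^\beta$ for which $|\alpha|+|\beta|\le rD$ is even and $|\alpha|<rD$. Thus $P$ is admissible, with $2d=rD$. ∎

### 2.5. Completion of the proof

**Proof of Theorem 1.1.** Take $f$ and $P$ from Theorem 2.10, and take $G$ from Theorem 2.8. Realize the coefficients of $G$ as ratios $R_i(y)/R(y)$ as in Definition 2.1, where $y$ is a standard Gaussian vector independent of $(X_1,\dots,X_4)$. Put

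$$g(x,z,y)=R(y)\,G(x).$$

This is a polynomial. It is symmetric because it is even in $x$ and in $y$, and does not involve $z$.

For $t\in i\mathbb R$ and $\varphi\in C_c^\infty(\mathbb R)$, the two theorems give

$$E\big[\varphi(f(X_1,\dots,X_4))\,e^{tG(X_1,X_2)}\big]=M(t)\,E\varphi(f(X_1,\dots,X_4)).$$

Hence $G(X_1,X_2)$ is independent of $f(X_1,\dots,X_4)$. The factor $R(y)$ is independent of this pair, so $g(X)$ is independent of $f(X_1,\dots,X_4)$.

Suppose that $f$ and $g$ were unlinked, with $f$ invariant along $E^\perp$ and $g$ invariant along $E$. Since $f$ vanishes on $\mathbb R^4$ only at the origin, $E$ contains $\mathbb R^4\times\{0\}$. Then $g$ would not depend on $x$. This is impossible because $G$ is almost surely nonconstant. ∎

**Remark 2.11.** The form $f$ cannot be chosen arbitrarily. Let $f$ be a convex form of degree $\ell$ in the first $k$ variables $w$, positive away from the origin. Let $g$ be any polynomial with $g(X)$ independent of $f(X)$. Let $u$ maximize $f$ on the unit sphere of $\mathbb R^k$, and normalize so that $f(u)=1$.

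By convexity, $\{w\cdot u>r\}\subset\{f>r^\ell\}\subset\{|w|>r\}$ for $r>0$. Independence therefore gives, for every $j$,

$$E\big[g^{2j};\,w\cdot u>r\big]=O\big(r^{k-2}e^{-r^2/2}\big)\qquad(r\to\infty).$$

If $g$ had positive degree along $u$, the left side would be at least a positive constant times $r^{2j-1}e^{-r^2/2}$. This is impossible for large $j$, so $g$ is invariant along $u$. Hence $f$ and $g$ are unlinked whenever the maximizers span $\mathbb R^k$, as they do for $f=\sum_{i=1}^kw_i^4$.
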